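# Priced Attack–Defense Trees without Repeated Paid Actions and Priced Extensive Form Games Are Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kordy, Mauw, Melissen and Schweitzer converted attack–defense trees and two-player win–lose extensive form games into each other while preserving the winner. We extend this equivalence to non-zero-sum scenarios with incomplete information. Actions and moves have additive prices, paid in advance, and the players' stakes are private, independent and finitely valued. We assume that no action of positive price is repeated in a tree and that every decision node of a game has a free move. Both conversions then preserve the entire set of Bayesian equilibrium outcomes, and every equivalence class has a normal form computable in polynomial time. If actions may occur twice, deciding equilibrium payoffs is EXP-complete, and no polynomial-time conversion into such games exists.

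## 1 Introduction

An attack tree [2] decomposes an attacker's goal into basic actions by disjunctions and conjunctions. Attack–defense trees [3] add countermeasures, which may themselves be refined and countered. Kordy, Mauw, Melissen and Schweitzer [1] proved that these trees, written as *ADTerms*, are equivalent to two-player binary zero-sum extensive form games with respect to satisfiability. They left costs, non-zero-sum outcomes, and imperfect and incomplete information as future work.

Satisfiability distinguishes only two classes of trees, since performing all of one's actions is always optimal. Once actions have prices, a player must weigh cost against the chance of success, and usually has to randomize. Later work has related attack trees with external choices to games [4] and analyzed expected costs under sequential decisions [5]. Copae, Soltani and Lopuhaä-Zwakenberg [6] give costs to both players and let the attacker observe the defense. Their Pareto fronts can be exponentially large even without repeated actions. None of these works extends the equivalence to the equilibria that arise when the players choose their actions in secret.

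The closest equilibrium results concern networks. Kovenock and Roberson [7] solve all-pay contests on weakest-link and best-shot networks. Dahan, Amin and Jaillet [8], followed by Matuschke [9], solve flow interdiction games with publicly known payoffs in polynomial time. A tree without repetitions can be read as a series–parallel network, so our formula for public stakes is close to these results. Our aim is an equivalence that holds for all stakes at once, public or private.

Our main result is that the two conversions of [1], equipped with prices, preserve all equilibrium outcomes (Theorems 4 and 5). An outcome records the probability of winning and the expected cost, for each player and each of his possible stakes. We assume that:

- prices are additive, commonly known and paid in advance;
- stakes are independent and finitely valued;
- no action of positive price is repeated in a term, and every decision node of a game has a free move.

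When all prices are zero, every term and game qualifies and we recover the equivalence of [1]. We also classify these terms and games up to equivalence (Corollary 2). Finally, we show that allowing two occurrences of an action rules out every efficient conversion (Theorem 6).

The difficulty is that no small game can reproduce the winner of every pair of choices in a term. We instead find a short sequence of choices, called a *ladder*, by which every mixed strategy can be replaced without loss. Several ingredients have known origins. Striking one component while the adversary correlates his efforts over all components appears in [7]. Our composition rule is the series and parallel addition of monotone curves [10]. The concave envelope resembles Myerson's ironing [11], and the normalization of payoffs is that of strategically zero-sum games [12].

Section 2 fixes the model and Section 3 introduces ladders. Sections 4 and 5 treat the two conversions. The proofs are in the appendix.

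## 2 Preliminaries

### 2.1 Priced Attack–Defense Trees

The players are the proponent $\mathrm p$ and the opponent $\mathrm o$. The adversary of $s$ is written $-s$.

**Definition 1.** An *ADTerm of type $s$* is one of the following:

- a basic action of $s$;
- $\vee^s(t_1,\dots,t_n)$ or $\wedge^s(t_1,\dots,t_n)$, where $n\ge1$ and all $t_i$ have type $s$;
- $\mathrm c^s(t_1,t_2)$, where $t_1$ has type $s$ and $t_2$ has type $-s$.

In a *priced* ADTerm each basic action $v$ has a price $\kappa(v)\ge0$. The action is *paid* if $\kappa(v)>0$ and *free* otherwise. A priced ADTerm is *simple* if no paid action occurs more than once.

A *plan* of $s$ is a set of his basic actions in the term, and its cost is the sum of their prices. Given a plan for each player, make exactly the chosen actions true. Read $\vee^s$ and $\wedge^s$ as disjunction and conjunction, and $\mathrm c^s(t_1,t_2)$ as $t_1\wedge\neg t_2$. A term of type $s$ is won by $s$ if it is true, and by $-s$ otherwise.

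**Example 1.** In $t=\vee^{\mathrm p}(\mathrm c^{\mathrm p}(A,D),\mathrm c^{\mathrm p}(B,E))$, attack $A$ is stopped by defense $D$, and attack $B$ by defense $E$. We give $A,B,D,E$ the prices $1,3,2,4$.

### 2.2 Priced Extensive Form Games

**Definition 2.** A *priced game with first player $s$* is either a leaf $\mathrm L^s_{s'}$, won by player $s'$, or a non-leaf
$$\mathrm{NL}^s(w_1{:}g_1,\dots,w_n{:}g_n).$$
Here each $g_i$ is a priced game with first player $-s$, and $w_i\ge0$ is the price of moving to $g_i$. At least one $w_i$ must be zero. We omit zero prices from the notation.

In a leaf each player has one plan, of cost zero. In the non-leaf above, a plan of $s$ consists of an index $i$ and a plan for $g_i$, and costs $w_i$ more than that plan. A plan of $-s$ consists of a plan for every $g_i$, and their costs add up. Two opposing plans determine a leaf and hence a winner. Thus a player pays for every move he prepares, whether or not play reaches it. With zero prices these are the games of [1].

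### 2.3 Equilibria

A *contest* consists of a finite nonempty set of plans for each player, a cost $\kappa(x)\ge0$ for each plan, and a rule saying which of two opposing plans *beats* the other. It is *proper* if each player has a plan of cost zero. Priced ADTerms and priced games are proper contests.

**Definition 3.** A *stake model* is a pair of finitely supported distributions $\pi^{\mathrm p},\pi^{\mathrm o}$ on $(0,\infty)$. The stakes are drawn independently, and each player learns only his own. They are *public* if both distributions are point masses.

A *strategy* assigns a distribution over plans to each possible stake of its player. A player with stake $r$ and plan $x$ receives $r-\kappa(x)$ if he wins and $-\kappa(x)$ if he loses. An *equilibrium* is a pair of strategies in which each player maximizes his expected payoff at each of his stakes. Its *outcome* lists the probability of winning and the expected cost, for each player and stake.

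Two contests are *equivalent* if they have the same set of equilibrium outcomes in every stake model.

Equilibria exist by Nash's theorem. For a strategy $\sigma$, let $K_r(\sigma)$ be its expected cost when its owner has stake $r$. Let $U_r(\sigma)$ be the best expected payoff that an adversary with stake $r$ can obtain against it.

**Remark.** A priced game with a stake model is also an ordinary extensive form game with chance and imperfect information. For each pair of stakes, chance secretly picks one of three copies of the tree, uniformly. In the first copy both players move, and the winner receives three times his stake. In the copy belonging to $s$, the moves of $-s$ are made uniformly by chance. There $s$ pays $3w/\rho$ for a move of price $w$, where $\rho$ is the product of the probabilities of the replaced moves above it. A player sees his stake and the current node, but not the copy. Expected payoffs are then those of Definition 3.

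## 3 Ladders and Staircases

A ladder describes an escalation in which each plan overcomes all earlier plans of the adversary as cheaply as possible.

**Definition 4.** A *ladder* of a contest is a finite nonempty sequence of *rungs*. A rung consists of an owner, a plan of that owner, and a positive weight. The last weight is $\infty$ and all others are finite. We require:

- **(L1)** Of two rungs with different owners, the later beats the earlier.
- **(L2)** For every plan $x$ of the contest, the opposing rungs beaten by $x$ have total weight at most $\kappa(x)$.
- **(L3)** The cost of a rung equals the total weight of the opposing rungs before it.

The *staircase* of the ladder is the word of its letters (owner, weight), with adjacent letters of the same owner merged by adding their weights.

Whenever we write a staircase, we merge in this way and omit letters of weight zero. By (L2), a plan of cost zero beats no rung, and no plan beats the last rung.

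**Example 2.** The term of Example 1 has the ladder $\emptyset,\{A\},\{D\},\{B\},\{D,E\}$, with staircase $(\mathrm o,1)(\mathrm p,2)(\mathrm o,2)(\mathrm p,4)(\mathrm o,\infty)$.

The first theorem transfers arbitrary strategies between contests with the same staircase. The new strategy costs no more and concedes no more than the old one.

**Theorem 1.** *Let $C$ and $C'$ be proper contests that have ladders with the same staircase.*

1. *Fix a stake model. For every strategy $\sigma$ in $C$, the same player has a strategy $\sigma'$ in $C'$ such that $K_r(\sigma')\le K_r(\sigma)$ for each of his stakes $r$, and $U_r(\sigma')\le U_r(\sigma)$ for all $r>0$. It uses only rungs and a plan of cost zero.*
2. *Replacing both strategies of an equilibrium in this way gives an equilibrium with the same outcome. In particular, $C$ and $C'$ are equivalent.*

To compute staircases, lay the rungs of $s$ in order along the half-line, as half-open intervals whose lengths are their weights. They cover an interval $[0,M^s)$. Let $x^s(a)$ be the plan at position $a$, and let $h^s(a)$ be its cost. By (L1) and (L3), $h^s\le M^{-s}$ and
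$$x^s(a)\text{ beats }x^{-s}(b)\iff b<h^s(a).\tag{1}$$

The number $M^s$ and the nondecreasing step function $h^s$ depend only on the staircase. They also determine it. The steps of $h^s$ give the letters of $s$. The value $h^s(0)$ and the jumps of $h^s$ give the letters of $-s$, with a final letter $(-s,\infty)$ if $M^s<\infty$. We may therefore define a staircase $\Gamma_1\oplus_s\Gamma_2$ by
$$M^{-s}=\min(M_1^{-s},M_2^{-s}),\qquad h^{-s}=h_1^{-s}+h_2^{-s}\ \text{ on }[0,M^{-s}).$$
This operation is associative and commutative, with neutral element $(-s,\infty)$.

**Definition 5.** The *staircase attribute* $\Gamma$ is defined as follows, where $v$ is a basic action of $s$.
$$\begin{aligned}
\Gamma(v)&=(-s,\kappa(v))(s,\infty),\\
\Gamma(\vee^s(t_1,\dots,t_n))&=\Gamma(t_1)\oplus_s\dots\oplus_s\Gamma(t_n),\\
\Gamma(\wedge^s(t_1,\dots,t_n))&=\Gamma(t_1)\oplus_{-s}\dots\oplus_{-s}\Gamma(t_n),\\
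\Gamma(\mathrm c^s(t_1,t_2))&=\Gamma(t_1)\oplus_{-s}\Gamma(t_2),\\
\Gamma(\mathrm L^s_{s'})&=(s',\infty),\\
\Gamma(\mathrm{NL}^s(w_1{:}g_1,\dots,w_n{:}g_n))&=\big((-s,w_1)\Gamma(g_1)\big)\oplus_s\dots\oplus_s\big((-s,w_n)\Gamma(g_n)\big).
\end{aligned}$$

**Theorem 2.** *Let $C$ be a simple ADTerm or a priced game, of size $N$ and with $n$ paid actions or moves. Then $C$ has a ladder with staircase $\Gamma(C)$ and at most $n+1$ rungs. The staircase can be computed with $O(N^2)$ arithmetic operations, and in polynomial time for rational prices.*

A staircase can be drawn as a path in the plane with coordinates $(a^{\mathrm p},a^{\mathrm o})$. The path starts at the origin, and a letter $(s,m)$ increases $a^{-s}$ by $m$. The next theorem reads an equilibrium off this path, with payoffs of the form familiar from all-pay contests [13]. It also gives the converse of Theorem 1.

**Theorem 3.** *Consider proper contests that have ladders.*

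1. *For public stakes $r^{\mathrm p},r^{\mathrm o}$, let $(q^{\mathrm p},q^{\mathrm o})$ be the last point of the path in $[0,r^{\mathrm p}]\times[0,r^{\mathrm o}]$. Let each player $s$ play $x^s(a)$ with density $1/r^{-s}$ on $[0,q^{-s})$, and a plan of cost zero with the remaining probability. This is an equilibrium in which $s$ has payoff $r^s-q^s$.*
2. *Two such contests are equivalent if and only if their staircases are equal.*

**Example 3.** In Example 1 take $r^{\mathrm p}=5$ and $r^{\mathrm o}=10$, so that $q=(5,6)$. The attacker plays $\emptyset,\{A\},\{B\}$ with probabilities $0.4,0.2,0.4$. The defender plays $\emptyset,\{D\},\{D,E\}$ with probabilities $0.2,0.4,0.4$. Their payoffs are $0$ and $4$.

## 4 From Games to ADTerms

We use the conversion of [1], and put the price of each move on the action that represents it.

**Definition 6.** The map $[\cdot]_{\mathrm{AD}}$ is given by
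$$\begin{aligned}
\mathrm L^s_s&\mapsto v^s,\\
\mathrm L^s_{-s}&\mapsto\mathrm c^s(u^s,v^{-s}),\\
\mathrm{NL}^s(w_1{:}g_1,\dots,w_n{:}g_n)&\mapsto\vee^s\big(\mathrm c^s(u^s_1,[g_1]_{\mathrm{AD}}),\dots,\mathrm c^s(u^s_n,[g_n]_{\mathrm{AD}})\big).
\end{aligned}$$
All actions are fresh, and superscripts indicate their owners. The action $u_i^s$ has price $w_i$, and the other actions are free.

In the term, a player may prepare several moves at one node, or none. He has neither option in the game. Nevertheless, no equilibrium outcome is gained or lost.

**Theorem 4.** *For every priced game $g$, the term $[g]_{\mathrm{AD}}$ is simple and $\Gamma([g]_{\mathrm{AD}})=\Gamma(g)$. Hence $g$ and $[g]_{\mathrm{AD}}$ are equivalent, and strategies transfer in both directions as in Theorem 1.*

## 5 From ADTerms to Games

For the reverse direction we again take the conversion of [1]. The only paid moves are those that perform a paid action.

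**Definition 7.** The map $[\cdot]_{\mathrm G}$ is given as follows, where $v$ is a basic action of $s$.
$$\begin{aligned}
v&\mapsto\mathrm{NL}^{-s}\big(\mathrm{NL}^s(\mathrm L^{-s}_{-s},\ \kappa(v){:}\mathrm L^{-s}_s)\big),\\
\vee^s(t_1,\dots,t_n)&\mapsto\mathrm{NL}^{-s}\big(\mathrm{NL}^s([t_1]_{\mathrm G},\dots,[t_n]_{\mathrm G})\big),\\
\wedge^s(t_1,\dots,t_n)&\mapsto\mathrm{NL}^{-s}\big(\mathrm{NL}^s([t_1]_{\mathrm G}),\dots,\mathrm{NL}^s([t_n]_{\mathrm G})\big),\\
\mathrm c^s(t_1,t_2)&\mapsto\mathrm{NL}^{-s}\big(\mathrm{NL}^s([t_1]_{\mathrm G}),[t_2]_{\mathrm G}\big).
\end{aligned}$$

**Theorem 5.** *For every simple ADTerm $t$, we have $\Gamma([t]_{\mathrm G})=\Gamma(t)$. Hence $t$ and the priced game $[t]_{\mathrm G}$, whose size is linear in that of $t$, are equivalent. Strategies transfer in both directions as in Theorem 1.*

This cannot be proved by translating plans so that every pair keeps its winner, as the standard fooling set argument [18] shows. In $\vee^{\mathrm p}(\mathrm c^{\mathrm p}(A_1,D_1),\dots,\mathrm c^{\mathrm p}(A_n,D_n))$, the opponent wins whenever both players choose the same index set $J$. If the plays for two sets $J\ne J'$ ended in the same leaf of a game, the plays for $(J,J')$ and $(J',J)$ would end there too. The proponent wins one of those. Such a translation therefore needs $2^n$ leaves.

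Call a plan *winning* if it beats all opposing plans. A term is satisfiable for $s$ in the sense of [1] exactly when $s$ has a winning plan. For zero prices, the following corollary gives Corollaries 1 and 2 of [1].

**Corollary 1.** *In a simple ADTerm or a priced game, exactly one player has a winning plan. Both conversions preserve this player and the least cost of a winning plan.*

It was observed in [1] that conjunctions can be eliminated without changing satisfiability. We can eliminate all refinements without changing any equilibrium outcome. A *chain* is either a single free action or a term $\mathrm c^s(v_1,\mathrm c^{-s}(v_2,\dots v_k\dots))$ on $k\ge1$ distinct paid actions.

**Corollary 2.** *Every simple ADTerm and every priced game is equivalent to exactly one chain, up to the names of its actions. For rational prices, this chain is computable in polynomial time. No equivalent simple ADTerm or priced game has fewer paid actions or moves.*

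Finally we consider repeated paid actions. The values of succinctly described zero-sum games are known to be EXP-hard to compute [14, 15]. We show that this hardness reaches priced ADTerms, although they are monotone in each player's actions, as soon as an action may occur twice.

**Theorem 6.** *Consider priced ADTerms in which every action occurs at most twice, with integer prices and public integer stakes. It is EXP-complete to decide whether some equilibrium gives the proponent at least a specified rational payoff. No polynomial-time algorithm converts every such instance into a priced game with public stakes that has the same equilibrium payoffs for the proponent.*

## 6 Conclusion

For simple ADTerms and priced games, the conversions of [1] preserve all equilibrium outcomes under independent private stakes. They are compositional, so the same holds for every subterm and subgame. Under satisfiability there are two equivalence classes. With prices there is one class for each staircase, and the conversions induce mutually inverse bijections between the classes.

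Theorem 6 shows that an efficient conversion cannot allow a second occurrence of paid actions. Correlated stakes, privately known prices and actions that succeed only with some probability are not covered by our results.

## References

1. B. Kordy, S. Mauw, M. Melissen, P. Schweitzer. Attack–defense trees and two-player binary zero-sum extensive form games are equivalent. GameSec 2010, LNCS 6442, 245–256. arXiv:1006.2732.
2. B. Schneier. Attack trees. *Dr. Dobb's Journal* 24(12), 1999.
3. B. Kordy, S. Mauw, S. Radomirović, P. Schweitzer. Attack–defense trees. *J. Logic Comput.* 24(1), 2014.
4. R. Horne, S. Mauw, A. Tiu. The attacker does not always hold the initiative: attack trees with external refinement. GraMSec 2018.
5. J. Eisentraut, J. Křetínský. Expected cost analysis of attack-defense trees. QEST 2019.
6. D.-V. Copae, R. Soltani, M. Lopuhaä-Zwakenberg. Attack-defense trees with offensive and defensive attributes. arXiv:2504.12748.
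7. D. Kovenock, B. Roberson. The optimal defense of networks of targets. *Economic Inquiry* 56(4), 2018.
8. M. Dahan, S. Amin, P. Jaillet. Probability distributions on partially ordered sets and network interdiction games. *Math. Oper. Res.* 47, 2022. arXiv:1811.08516.
9. J. Matuschke. Decomposition of probability marginals for security games in max-flow/min-cut systems. arXiv:2211.04922.
10. G. J. Minty. Monotone networks. *Proc. Roy. Soc. A* 257, 1960.
11. R. B. Myerson. Optimal auction design. *Math. Oper. Res.* 6, 1981.
12. H. Moulin, J.-P. Vial. Strategically zero-sum games. *Int. J. Game Theory* 7, 1978.
13. R. Siegel. All-pay contests. *Econometrica* 77, 2009.
14. J. Feigenbaum, D. Koller, P. Shor. A game-theoretic classification of interactive complexity classes. Structure in Complexity Theory, 1995.
15. E. Ianovski. DValue for Boolean games is EXP-complete. arXiv:1403.7428.
16. V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965. See also M. Shaked, J. G. Shanthikumar, *Stochastic Orders*, Springer, 2007, Section 4.A.
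17. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.
18. E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

## A Appendix: proofs

We use Strassen's theorem on the increasing concave order [16] in the following form. Let $Z,Z'$ be nonnegative random variables with finite support, and suppose that $\mathbb E\min(Z',\theta)\le\mathbb E\min(Z,\theta)$ for all $\theta\ge0$. Then they have a coupling with $\mathbb E[Z'\mid Z]\le Z$.

### Proof of Theorem 1

*Part 1.* Let $\sigma$ belong to $s$, and let $\nu$ be the distribution of its plan, averaged over the stake of $s$. Since the stakes are independent,
$$U_r(\sigma)=\max_x\big(r\Pr[x\text{ beats }\nu]-\kappa(x)\big),$$
where $x$ ranges over the plans of $-s$ in $C$.

Let $W$ be the least concave nondecreasing function on $[0,\infty)$ with $W(\kappa(x))\ge\Pr[x\text{ beats }\nu]$ for all these $x$. Some $x$ has cost zero, so $W$ takes values in $[0,1]$. It is continuous, piecewise linear and eventually constant, and we write $W(\infty)$ for its final value. The function $a\mapsto(U_r(\sigma)+a)/r$ meets the same requirements, so
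$$rW(a)-a\le U_r(\sigma)\qquad(a\ge0,\ r>0).\tag{2}$$

Write $\tilde x^s(a)$ for the rungs of $s$ in $C'$. Define a distribution $\nu'$ on the plans of $s$ in $C'$ by putting

- mass $W(0)$ on a plan of cost zero,
- density $W'(a)$ on $\tilde x^s(a)$ for $a\in[0,M^s)$, and
- additional mass $1-W(M^s)$ on the last rung.

If the last rung belongs to $-s$, then in $C$ it costs $M^s$ and beats every plan. In that case $W(M^s)=1$ and the third mass vanishes. So $\nu'$ is well defined.

Let $x$ be any plan of $-s$ in $C'$. By (L2), it beats $\tilde x^s(a)$ on a set $A$ of measure at most $\kappa(x)$, and it does not beat the last rung. Since $W'$ is nonnegative and nonincreasing,
$$\Pr[x\text{ beats }\nu']\le W(0)+\int_AW'(a)\,da\le W(\kappa(x)).$$
By (2), every strategy $\sigma'$ with average $\nu'$ satisfies $U_r(\sigma')\le U_r(\sigma)$.

Next let $y$ be drawn from $\nu$, put $Z=\kappa(y)$, and let $Z'$ be the cost of a plan drawn from $\nu'$. Fix $b\in[0,M^{-s})$. By (1), every $a<h^{-s}(b)$ satisfies $h^s(a)\le b$. Hence
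$$\Pr[Z'\le b]\ge W(h^{-s}(b))\ge\Pr[x^{-s}(b)\text{ beats }y].$$
Equivalently, $\Pr[Z'>b]\le\Pr[y\text{ beats }x^{-s}(b)]$. For $b\ge M^{-s}$ we have $\Pr[Z'>b]=0$. Integrating over $b\in[0,\theta)$ and applying (L2) to $y$ gives
$$\mathbb E\min(Z',\theta)\le\mathbb E\,\big|\{b\in[0,\min(\theta,M^{-s})) : y\text{ beats }x^{-s}(b)\}\big|\le\mathbb E\min(Z,\theta).$$

Take a coupling with $\mathbb E[Z'\mid Z]\le Z$. At stake $r$, the strategy $\sigma'$ first draws a plan $y$ as $\sigma$ does. It then draws $z'$ from the law of $Z'$ given $Z=\kappa(y)$. Finally it draws a plan from $\nu'$ conditioned on having cost $z'$. Its average is $\nu'$, and $K_r(\sigma')\le K_r(\sigma)$ for every stake $r$.

*Part 2.* For a strategy $\sigma^s$ of $s$, put
$$\Phi(\sigma^s)=\sum_r\frac{\pi^s(r)}{r}K_r(\sigma^s)+\sum_r\frac{\pi^{-s}(r)}{r}U_r(\sigma^s).$$
Given a pair of strategies, let $P^s_r$ be the probability that $s$ wins at stake $r$. Exactly one player wins, so $\sum_{s,r}\pi^s(r)P^s_r=1$. Therefore
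$$\Phi(\sigma^{\mathrm p})+\Phi(\sigma^{\mathrm o})-1=\sum_{s,r}\frac{\pi^s(r)}r\Big(U_r(\sigma^{-s})-\big(rP^s_r-K_r(\sigma^s)\big)\Big).\tag{3}$$
Every summand is nonnegative, and all vanish exactly when the pair is an equilibrium.

Start with an equilibrium of $C$ and replace both strategies as in Part 1. No term of $\Phi(\sigma^{\mathrm p})+\Phi(\sigma^{\mathrm o})$ increases. By (3) in $C'$, the sum cannot fall below $1$. So the new pair is an equilibrium, and every $K_r$ and $U_r$ occurring in the sum is unchanged. In equilibrium $P_r^s=(U_r(\sigma^{-s})+K_r(\sigma^s))/r$, so the outcome is unchanged too. Exchanging $C$ and $C'$ proves equivalence. ∎

### Proof of Theorem 2

We first construct ladders for three operations on contests, which need not be proper.

*Toll.* Suppose a contest has a ladder with staircase $\Gamma_1$, and $-s$ has a plan $z$ of cost zero. Add $w>0$ to the cost of every plan of $s$, and prepend a rung of $-s$ with plan $z$ and weight $w$. Every rung of $s$ beats $z$, so (L1) holds. The weight beaten by a plan of $s$ grows by at most $w$, and the opposing weight before a rung of $s$ grows by exactly $w$. Nothing changes for the plans of $-s$. Thus (L2) and (L3) hold, and the staircase is $(-s,w)\Gamma_1$.

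*Choice and disjunction.* Let $C_1,C_2$ have ladders with staircases $\Gamma_1,\Gamma_2$. In both operations, $-s$ selects a plan in each contest and pays for both.

- In the *choice for $s$*, player $s$ selects one contest and a plan in it. That contest decides the winner.
- In the *disjunction for $s$*, player $s$ selects and pays for a plan in each contest. He wins if he wins at least one of them.

For the disjunction we assume that $s$ has plans $z_1,z_2$ of cost zero. We identify his plans $x$ in $C_1$ with $(x,z_2)$, and his plans $x$ in $C_2$ with $(z_1,x)$.

Let $M=\min(M_1^{-s},M_2^{-s})$, and let $y_i(a)$ be the plan of $-s$ at position $a$ in the $i$-th ladder. Build a sequence as follows.

1. Cut $[0,M)$ at all endpoints of the intervals of $-s$ in both ladders. Each piece $[a,a')$ becomes a rung of $-s$ with plan $(y_1(a),y_2(a))$ and weight $a'-a$.
2. Insert each rung of $s$ from either ladder whose cost $a$ is below $M$, with its weight, just before the piece starting at $a$. That piece exists by (L3). The weight is finite, because an infinite rung of $s$ in ladder $i$ costs $M_i^{-s}\ge M$.
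3. If $M<\infty$, append the last rung of a ladder with $M_i^{-s}=M$. This rung belongs to $s$ and costs $M$.

The plans $z_1,z_2$ beat no rung. So in both operations, a rung $x$ of $s$ from ladder $i$ beats the piece starting at $a$ exactly when it beats $y_i(a)$. By (1), this means $a<\kappa(x)$. This proves (L1), and (L3) for $s$ holds by the placement of his rungs. The piece starting at $a$ costs $h_1^{-s}(a)+h_2^{-s}(a)$. This is the total weight of the rungs of $s$ of cost at most $a$ in the two ladders, which proves (L3) for $-s$.

A plan $(y_1,y_2)$ of $-s$ beats a rung from ladder $i$ only if $y_i$ does. It therefore beats weight at most $\kappa(y_1)+\kappa(y_2)$. A plan of $s$ beats $(y_1(a),y_2(a))$ only if one of its components $x_i$ beats $y_i(a)$. For each component, these $a$ have measure at most $\kappa(x_i)$. This proves (L2).

The staircase is $\Gamma_1\oplus_s\Gamma_2$. If the given ladders have $k_1$ and $k_2$ rungs, the new one has at most $k_1+k_2-1$. Indeed, it has one rung if $M=0$. Otherwise the two subdivisions share the left endpoint $0$, which saves one piece.

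*Games.* A leaf has a ladder consisting of the winner's plan with weight $\infty$. A non-leaf of $s$ arises from its children by tolls followed by choices for $s$. The children are proper, so the toll construction applies. Induction gives a ladder with staircase $\Gamma(g)$.

*Terms.* Suppose first that no action is repeated. A paid action $v$ of $s$ has the following ladder: the empty plan of $-s$ with weight $\kappa(v)$, then $\{v\}$ with weight $\infty$. For a free action, omit the first rung. The operator $\vee^s$ is a disjunction for $s$. The operators $\wedge^s$ and $\mathrm c^s$ are disjunctions for $-s$, since $s$ must win every argument. Induction gives a ladder with staircase $\Gamma(t)$. We always take $z_i$ to be the set of all free actions of the player in $C_i$. Then every rung contains all free actions of its owner.

For a general simple term $t$, give the occurrences of free actions distinct names, obtaining $t^*$. The plans of $t$ correspond, with the same costs and winners, to the plans of $t^*$ that treat all copies of an action alike. The rungs constructed for $t^*$ are such plans. They therefore form a ladder of $t$.

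*Size.* The number of rungs minus one is subadditive under choice and disjunction. Each paid action or move contributes one, so there are at most $n+1$ rungs. Computing $\Gamma$ takes $O(N)$ operations on step functions with $O(N)$ steps. Every finite number that occurs is a sum of prices or a difference of two such sums, so the bit lengths are polynomial. ∎

### Proof of Theorem 3

*Part 1.* By (L2), a plan $x$ of $s$ wins against the stated strategy of $-s$ with probability at most
$$1-\frac{q^s}{r^s}+\frac{\kappa(x)}{r^s}.$$
Its payoff is therefore at most $r^s-q^s$.

A rung used by $s$ is reached on the path before $q$, so it costs at most $q^s$. It beats the adversary's plan of cost zero, and by (1) it attains the bound. Player $s$ puts remaining probability on his plan of cost zero only if $q^{-s}<r^{-s}$. In that case $q^s=r^s$, because the path leaves the rectangle at $q$. The bound is then zero, and this plan attains it.

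*Part 2.* Equal staircases imply equivalence by Theorem 1. For the converse, we claim that public stakes $(r^{\mathrm p},r^{\mathrm o})$ admit an equilibrium with payoffs $(0,0)$ if and only if this point lies on the path.

If it lies on the path, apply Part 1. Otherwise $q^s<r^s$ and $q^{-s}=r^{-s}$ for some $s$. The path continues from $q$ along a rung of $s$, so the plan $y=x^s(r^{-s})$ exists and costs $q^s$. Consider any equilibrium. By Theorem 1 with $C'=C$, we may assume without changing its outcome that it uses only rungs and plans of cost zero. Every plan used by $-s$ costs at most $r^{-s}$, since a more expensive plan has negative payoff. By (1) and (L2), $y$ beats all these plans. The payoff of $s$ is thus at least $r^s-q^s>0$, which proves the claim.

The paths of equivalent contests therefore agree in the open positive quadrant. If a staircase has at least two letters, this part of its path is nonempty. Its closure starts at the end of the first letter, so it determines the whole staircase. The remaining staircases are $(\mathrm p,\infty)$ and $(\mathrm o,\infty)$, whose paths miss the open quadrant. In these cases the owner has a winning plan of cost zero and wins with probability one in every equilibrium. So these two are distinguished as well. ∎

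### Proof of Theorem 4

All actions are fresh, so $[g]_{\mathrm{AD}}$ is simple. For an action $u$ of $s$, the staircase $\Gamma(u)$ has $M^s=\infty$ and constant $h^s=\kappa(u)$. Adding this constant to the function $h^s$ of another staircase amounts to prepending the letter $(-s,\kappa(u))$. Hence
$$\Gamma(\mathrm c^s(u,t))=(-s,\kappa(u))\,\Gamma(t).\tag{4}$$

We use induction on $g$. The image of $\mathrm L^s_s$ has staircase $(s,\infty)$. By (4), the image of $\mathrm L^s_{-s}$ has staircase $(-s,\infty)$. For a non-leaf, (4) and the induction hypothesis show that the $i$-th disjunct has staircase $(-s,w_i)\Gamma(g_i)$. Combining these by $\oplus_s$ gives $\Gamma(g)$. Theorems 1 and 2 complete the proof. ∎

### Proof of Theorem 5

A term of type $s$ is mapped to a game with first player $-s$, so the players alternate. Every non-leaf has a free move. Thus $[t]_{\mathrm G}$ is a priced game, and each node and edge of $t$ contributes a bounded number of nodes to it.

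We use induction on $t$. A non-leaf with a single move has the staircase of its child. For an action $v$ of $s$ this gives
$$\Gamma([v]_{\mathrm G})=(-s,\infty)\oplus_s\big((-s,\kappa(v))(s,\infty)\big)=\Gamma(v).$$
The image of $\vee^s$ combines the staircases of its arguments by $\oplus_s$. The images of $\wedge^s$ and $\mathrm c^s$ combine them by $\oplus_{-s}$. This agrees with Definition 5, and Theorems 1 and 2 complete the proof. ∎

### Proof of Corollary 1

The last rung is a winning plan. If $s$ owns it, then $-s$ has no winning plan. Every winning plan of $s$ costs at least $M^{-s}$ by (L2), and the last rung costs exactly $M^{-s}$ by (L3). Both $s$ and $M^{-s}$ are determined by the staircase, which the conversions preserve. ∎

### Proof of Corollary 2

By (4), the chain $\mathrm c^s(v_1,\mathrm c^{-s}(v_2,\dots v_k\dots))$ has the staircase $(-s,\kappa(v_1))(s,\kappa(v_2))\cdots$, with $k$ finite letters and one infinite letter. Single free actions give the two staircases with one letter. So $\Gamma$ is a bijection from chains, up to renaming, to staircases. Existence, uniqueness and the running time follow from Theorems 2 and 3. An equivalent simple term or priced game with $n$ paid actions or moves has the same staircase, so $k+1\le n+1$ by Theorem 2. ∎

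### Proof of Theorem 6

*Membership.* By (3) and the existence of an equilibrium, the equilibria are exactly the pairs in which each strategy minimizes $\Phi$. For public stakes, the proponent's equilibrium payoff is
$$r^{\mathrm p}\big(\Phi(\sigma^{\mathrm o})-K_{r^{\mathrm o}}(\sigma^{\mathrm o})/r^{\mathrm o}\big).$$
To maximize it, first minimize $\Phi(\sigma^{\mathrm o})$, and then minimize the expected cost among the minimizers. Both problems are linear programs of exponential size.

*A hard formula.* This step is a variant of the reductions in [14, 15]. We include it because we need a specific range of values.

Every language in EXP is decided by an alternating machine that uses polynomial space, halts on every branch, and has at most two successors per configuration [17]. Fix an input. Encode configurations by strings in $\{0,1\}^\ell$, with $\ell\ge1$ polynomial in the input length, and let $e_0$ be the initial configuration. A *test* is a pair $(e,T)$ of one of four kinds:

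- $e$ is any string and $T=\{e_0\}$;
- $e$ is rejecting and $T=\emptyset$;
- $e$ is universal and $T$ consists of one successor of $e$;
- $e$ is existential and $T$ is the set of its successors.

The machine accepts if and only if some distribution $z$ on $\{0,1\}^\ell$ satisfies $z(T)\ge z(e)$ for all tests. If it accepts, take the uniform distribution on the reachable configurations from which it accepts. Conversely, the support of any such $z$ contains $e_0$. By induction on the length of the longest remaining computation, the machine accepts from every reachable configuration in that support.

Consider the following simultaneous game. Player $\mathrm p$ names a string $f$ and a bit. Player $\mathrm o$ names a test $(e,T)$ and a bit, and loses if his string encodes no test. If the bits agree, $\mathrm p$ wins exactly when $f\in T$. If they differ, $\mathrm p$ wins exactly when $f\ne e$.

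Equality and the successor relation have Boolean formulas of polynomial size. So the winning condition of $\mathrm p$ is a formula $F$ that can be constructed in polynomial time. Either player can choose his bit uniformly and independently. By the minimax theorem, the value of the game is therefore
$$\omega=\tfrac12+\tfrac12\max_z\min_{(e,T)}\big(z(T)-z(e)\big).$$
The test $(e_0,\{e_0\})$ gives $\omega\le\frac12$, and the uniform $z$ gives $\omega\ge\frac14$. Moreover, $\omega=\frac12$ exactly when the machine accepts.

*The term.* Add unused variables so that both players have $n$ variables. Push all negations of $F$ to the variables, and conjoin $\xi\vee\neg\xi$ for one variable $\xi$ of $\mathrm p$. Let $m$ be the larger of $3$ and the number of literal occurrences in $F$. For each literal $\lambda$, create a *bundle* $B_\lambda$ of $m$ fresh actions of price $6$, belonging to the owner of its variable.

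Turn $F$ into a term $\tilde F$ of type $\mathrm p$, with connectives $\vee^{\mathrm p}$ and $\wedge^{\mathrm p}$. Replace each occurrence of a literal $\lambda$ of $\mathrm p$ by an action in $B_\lambda$. Replace each occurrence of a literal $\lambda$ of $\mathrm o$ by $\mathrm c^{\mathrm p}(u,v)$, where $u$ is a fresh free action and $v\in B_{\neg\lambda}$. Use no action twice in $\tilde F$.

Let $V^s$ be the conjunction, over all variables $\xi$ of $s$, of $\vee^s(\wedge^sB_\xi,\wedge^sB_{\neg\xi})$. Put $R=6mn\ge18$, and let $d$ be a fresh action of $\mathrm p$ of price $R-1$. Give both players the stake $r=R+4$, and set
$$t=\mathrm c^{\mathrm p}\big(\vee^{\mathrm p}(d,V^{\mathrm p}),\ \mathrm c^{\mathrm o}(V^{\mathrm o},\tilde F)\big).$$
Every action occurs at most twice. Player $\mathrm p$ wins exactly when $(d\vee V^{\mathrm p})\wedge(\neg V^{\mathrm o}\vee\tilde F)$ holds.

*The plans used in equilibrium.* Call a plan *idle* if it has no paid action, and a *shortcut* if its only paid action is $d$. Call it *regular* if its paid actions form exactly one bundle for each variable of its owner. Regular plans cost $R$.

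Every other plan is strictly dominated by an idle plan. If it contains $d$ or satisfies its owner's term $V^s$, it costs at least $R+5>r$. Otherwise it has positive cost and always has the same result as an idle plan.

An idle proponent always loses. Shortcuts and regular plans of $\mathrm p$ beat an idle opponent. A shortcut loses to a regular opponent, because the added conjunct makes $\tilde F$ false. Two regular plans encode assignments and play the game $F$, provided $\mathrm p$ performs his free actions. Omitting these never helps him. So the zero-sum game between regular plans has value $\omega$.

*The equilibrium payoff.* Fix any equilibrium. Let $\alpha$ and $\beta$ be the probabilities that $\mathrm p$ plays a shortcut and a regular plan, respectively. Let $\gamma$ be the probability that $\mathrm o$ plays a regular plan.

A player's regular plans have equal costs, and equal results against idle plans and shortcuts. Hence, if $\beta,\gamma>0$, the two conditional distributions on regular plans are best responses to each other in the zero-sum game. Each regular plan in use then gives $\mathrm p$ the winning probability $\omega$ against the opposing conditional distribution.

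We have $\gamma>0$. Otherwise $\mathrm p$ would play only shortcuts, and $\mathrm o$ would gain $r-R=4$ by switching to a regular plan. Comparing a regular plan used by $\mathrm o$ with his idle plan now gives
$$r\big(\alpha+\beta(1-\omega)\big)\ge R.\tag{5}$$
Since $r(1-\omega)\le\frac34(R+4)<R$, it follows that $\alpha>0$. So the payoff of $\mathrm p$ is that of a shortcut, namely
$$r(1-\gamma)-(R-1)=5-r\gamma.$$
This is nonnegative, so $\gamma<1$. Thus $\mathrm o$ also uses his idle plan, and (5) is an equality.

The best regular plan of $\mathrm p$ earns at least
$$r(1-\gamma)+r\gamma\omega-R=(5-r\gamma)+(r\gamma\omega-1).\tag{6}$$
Hence $r\gamma\le1/\omega\le4$, and the payoff of $\mathrm p$ is at least $1$. He is therefore never idle, so $\alpha+\beta=1$. If $\beta=0$, equality in (5) would give $r=R$. So $\beta>0$. The regular plans that he uses earn exactly (6), which forces $r\gamma\omega=1$.

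In every equilibrium, then, the proponent's payoff is $5-1/\omega$. This equals $3$ if the machine accepts and is smaller otherwise, which proves EXP-hardness.

Finally, suppose that a polynomial-time conversion as in the statement existed. Apply it to $t$, and compute an equilibrium payoff of the resulting game by Theorems 2 and 3. This yields $5-1/\omega$ in polynomial time. Hence $\mathrm P=\mathrm{EXP}$, contradicting the time hierarchy theorem. ∎
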